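# A Short Proof of Constant Regret for Misspecified Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Zhang, He, Fan and Gu (2023). It states that the data-selection algorithm DS-OFUL has regret $\tilde O(d^2/\Delta)$, uniformly in the horizon, when the misspecification level is $\tilde O(\Delta/\sqrt d)$. Here $d$ is the dimension and $\Delta$ is the minimal sub-optimality gap. We give a short, self-contained proof with the same algorithm, parameters and assumptions. Comparing the design matrix with a more heavily regularized copy bounds its log-determinant in one line. That single quantity then controls the noise, the misspecification and the regret, so the selected rounds never have to be counted. Our bound is at most half of the original one, once a factor $L^2B^2$ dropped inside a logarithm is restored ($L$ and $B$ bound the norms of the arms and the parameter). We also prove the bound exactly as printed outside an extreme parameter range, and show that it can fail inside that range.

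## 1 Introduction

In a misspecified linear contextual bandit, the mean reward is within $\zeta$ of a linear function of the arm. Every observation used for regression brings some bias, and the usual regret bounds contain a term linear in the number of rounds $K$ (Lattimore et al., 2020). Zhang et al. (2023) removed this term under a gap condition. Their algorithm, DS-OFUL, keeps an observation only if the chosen arm is sufficiently uncertain, and its regret is bounded independently of $K$.

Their proof is organized around the number of observations kept. The elliptical potential lemma gives an implicit inequality for this number, and an inversion lemma solves it. The solution is substituted into the determinant–trace inequality to control the noise, into a projection lemma to control the bias, and into a second potential lemma to control the regret. Another inversion verifies the choice of parameters.

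This paper shows that the count can be bypassed. The contributions are the following.

- We bound the log-determinant of the design matrix directly, by changing the regularizer (Lemma 4.5). The regret bound follows without the determinant–trace inequality, the two potential bounds or either inversion. Beyond elementary linear algebra and calculus, we use only Ville's inequality. In particular, the concentration bound is proved in full.
- We obtain a slightly stronger bound (Theorem 4.1) and recover the original form with its explicit constants (Corollary 4.2).
- We give instances on which our bound is tight for DS-OFUL up to a constant factor (Proposition 5.1). They also show that the originally printed formula needs a correction.

**Notation.** Logarithms are natural, and $[K]=\{1,\dots,K\}$. For positive definite $A$, let $\|x\|_A^2=x^\top Ax$. The notation $\tilde O$ suppresses logarithmic factors that do not involve $K$. Statement numbers for Zhang et al. (2023) refer to the arXiv version of March 2023.

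## 2 Related Work

We describe the closest results and the origin of each ingredient.

**Linear Contextual Bandits.** We use optimism and the reduction from regret to squared regret as in Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Our noise bound is the self-normalized inequality of the latter paper, with its usual proof by Gaussian mixtures (de la Peña et al., 2004).

**Misspecified Linear Bandits.** The algorithm, its parameters and the observation that discarded rounds incur no regret are due to Zhang et al. (2023). Zhang et al. (2024) extend constant regret to linear MDPs by a multi-level analysis. We know of no earlier simplification of the proof for DS-OFUL. Our Cauchy–Schwarz step for the bias is a form of the projection bound of Zanette et al. (2020, Lemma 8), with the ridge penalty treated as additional data.

**Log-Determinant Potentials.** Bounds on the number of uncertain rounds appear in Lattimore and Szepesvári (2020, Exercise 19.3), Kim et al. (2022) and Gales et al. (2022). The standard derivation combines the determinant–trace inequality with the solution of an inequality $n\le a\log(1+bn)$. We retain only its telescoping identity and the estimate $\log(1+t)\ge t/2$ on $[0,1]$.

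The difference of two log-determinants with different regularizers is not new. Flynn (2025) studies it as the relative information gain. Ben Yahmed et al. (2026) use it as a capped potential to prove eigenvalue growth for LinUCB on curved action sets, and theirs is the closest precedent for Lemma 4.5. Here we tune the second regularizer to the selection threshold, so that the comparison bounds the ordinary log-determinant itself.

## 3 Preliminaries of Linear Contextual Bandits

At round $k\in[K]$, the learner is offered a set $\mathcal D_k\subset\mathbb R^d$, plays $x_k\in\mathcal D_k$, and sees $r_k=r(x_k)+\varepsilon_k$. Every offered arm satisfies
$$\|x\|_2\le L,\qquad r(x)=x^\top\theta^*+\eta(x)\in[0,1],\qquad |\eta(x)|\le\zeta,$$
where $\|\theta^*\|_2\le B$ and $L,B\ge1$. With $\mathcal F_k=\sigma(x_{1:k},\varepsilon_{1:k-1})$, the noise satisfies
$$\mathbb E[e^{t\varepsilon_k}\mid\mathcal F_k]\le e^{t^2R^2/2}\qquad\text{for all }t\in\mathbb R.$$
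Maxima over $\mathcal D_k$ are assumed to be attained. Let $x_k^*$ maximize $r$ on $\mathcal D_k$, and put
$$g_k=r(x_k^*)-r(x_k),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K g_k.$$

**Definition 3.1 (Sub-optimality gap).** The problem has gap $\Delta\in(0,1]$ if, for all $k$ and $x\in\mathcal D_k$, the difference $r(x_k^*)-r(x)$ is either zero or at least $\Delta$.

We assume such a gap throughout. We also use two textbook facts.

- *Rank-one update.* For positive definite $A$, $\det(A+xx^\top)=(1+\|x\|_{A^{-1}}^2)\det A$.
- *Ville's inequality* (Ville, 1939). A nonnegative supermartingale with $M_1=1$ satisfies $\mathbb P(\exists k:M_k\ge1/\delta)\le\delta$.

## 4 Constant Regret Bound with Known Sub-Optimality Gap

### 4.1 Algorithm

DS-OFUL takes a threshold $\Gamma$, a radius $\beta$ and a regularizer $\lambda$. It maintains a set $\mathcal C_k$ of selected rounds, starting from $\mathcal C_0=\emptyset$. Round $k$ has three steps.

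1. Compute $U_k=\lambda I+\sum_{i\in\mathcal C_{k-1}}x_ix_i^\top$ and $\theta_k=U_k^{-1}\sum_{i\in\mathcal C_{k-1}}r_ix_i$.
2. Play an arm $x_k\in\mathcal D_k$ that maximizes the index $x^\top\theta_k+\beta\|x\|_{U_k^{-1}}$.
3. Let $w_k=\|x_k\|_{U_k^{-1}}$ be its width. Set $\mathcal C_k=\mathcal C_{k-1}\cup\{k\}$ if $w_k\ge\Gamma$, and $\mathcal C_k=\mathcal C_{k-1}$ otherwise.

### 4.2 Regret Bound

Fix $\delta\in(0,1)$. We use exactly the parameters of Zhang et al. (2023, Theorem 4.1):
$$\lambda=B^{-2},\qquad \Gamma=\frac{\Delta}{2\sqrt d\,\iota_1},\qquad \beta=1+4\sqrt{d\iota_2}+R\sqrt{2d\iota_3},$$
where
$$\iota_1=(24+18R)\log\frac{(72+54R)LB\sqrt d}{\Delta}+\sqrt{8R^2\log(1/\delta)},$$
$$\iota_2=\log\frac{3LB}{\Gamma},\qquad \iota_3=\log\frac{1+16L^2B^2\Gamma^{-2}\iota_2}{\delta}.$$

**Theorem 4.1 (Upper Bound).** Suppose that $2\sqrt d\,\zeta\iota_1\le\Delta$, or equivalently $\zeta\le\Gamma$. With probability at least $1-\delta$, DS-OFUL satisfies
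$$\mathrm{Regret}(K)\le\frac{24(\beta+1)^2d\,\iota_2}{\Delta}\le\frac{32\beta d^{3/2}\iota_1\iota_2}{\Delta}.$$

This is $\tilde O(d^2/\Delta)$ and does not depend on $K$. To compare it with the original bound, define
$$F(\Lambda)=\frac{32\beta\sqrt{2d^3\iota_2\Lambda}\;\iota_1}{\Delta},$$
$$\Lambda_0=\log(1+16d\Gamma^{-2}\iota_2),\qquad \Lambda_1=\log(1+16dL^2B^2\Gamma^{-2}\iota_2).$$
Zhang et al. print the bound $F(\Lambda_0)$. Their Lemma B.5 has a factor $L^2/\lambda=L^2B^2$ inside its logarithm, and this factor is lost when the lemma is applied. Keeping it gives $F(\Lambda_1)$. The two bounds agree when $L=B=1$.

**Corollary 4.2.** On the event of Theorem 4.1, $\mathrm{Regret}(K)\le\frac12F(\Lambda_1)$. Moreover, $\mathrm{Regret}(K)\le F(\Lambda_0)$ if $LB\le(3/\Gamma)^3$ or $\delta\ge e^{-18\iota_2}$. In particular, the printed bound holds whenever $LB\le10^8$ or $\delta\ge10^{-50}$.

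**Remark 4.3.** Some restriction is necessary for the printed bound, by Proposition 5.1. Theorem 4.1 and the bound $\frac12F(\Lambda_1)$ need none.

### 4.3 Key Proof Techniques

The proof uses three lemmas. Appendix A deduces the theorem from them, and Appendix B proves them.

**The parameters.** The first lemma is arithmetic.

**Lemma 4.4.** We have $\Gamma\le1/200$, $\ \iota_3\ge2\iota_2+\log(1/\delta)$, and $\beta+1\le\sqrt d\,\iota_1$.

**One potential for all selected rounds.** Put $\phi_k=\log(1+w_k^2)$. By the rank-one update formula,
$$\Phi:=\sum_{k\in\mathcal C_K}\phi_k=\log\det(U_{K+1}/\lambda).$$
Since $t\le2\log(1+t)$ on $[0,1]$, the selection rule gives
$$\zeta^2\le\Gamma^2\le\min\{1,w_k^2\}\le2\phi_k\qquad(k\in\mathcal C_K).\tag{1}$$

**Changing the regularizer.** Raising the regularizer to $9L^2/\Gamma^2$ adds $2d\iota_2$ to the initial log-determinant. By (1), it also shrinks every later increment by a factor of at least three. The final determinant can only increase, so $\Phi\le2d\iota_2+\Phi/3$.

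**Lemma 4.5.** On every run, $\Phi\le3d\iota_2$.

**Charging the errors to the potential.** The squared noise term is at most $R^2(\Phi+2\log(1/\delta))$ with high probability. By (1), the squared misspecification errors in the regression sum to at most $2\Phi$. Hence the radius $\beta$ is valid.

**Lemma 4.6.** If $\zeta\le\Gamma$, then with probability at least $1-\delta$, $\|\theta_k-\theta^*\|_{U_k}\le\beta$ for all $k\in[K]$.

**Charging the regret to the potential.** By optimism and the gap, a discarded round costs nothing and a selected round costs at most $8(\beta+1)^2\phi_k/\Delta$. Summing gives the theorem.

## 5 Lower Bound

The next result concerns DS-OFUL with the parameters above. It is not used to prove Theorem 4.1, and its proof is in Appendix C.

**Proposition 5.1.** Let $d=2$ and $B=R=\Delta=1$. For every $L\ge1$ and $\delta\in(0,1)$, there are a horizon $K$ and a deterministic instance with $\zeta=0$ on which
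$$\mathrm{Regret}(K)\ge\tfrac12\beta^2\log L.$$

**Remark 5.2.** Take $L=e^n$ and $\delta=e^{-n^2}$, and let $n\to\infty$. Then $\iota_1$, $\iota_2$ and $\beta$ are all $\Theta(n)$, and $\Lambda_0=\Theta(\log n)$. The regret is $\Omega(n^3)$, which matches Theorem 4.1. In contrast, $F(\Lambda_0)=\Theta(n^{5/2}\sqrt{\log n})$. So for large $n$ the printed bound fails with probability one.

## 6 Conclusion and Future Work

The constant regret of DS-OFUL follows from one comparison of determinants, together with the standard mixture and optimism arguments. We have not treated the other results of Zhang et al. (2023), namely the SupLinUCB bound and the lower bound for large misspecification. Lemma 4.5 does not depend on how arms are chosen, so it may also shorten multi-level analyses for unknown gaps and for linear MDPs.

## Appendix A. Detailed Proof of Theorem 4.1

Work on the event of Lemma 4.6, where $|x^\top(\theta_k-\theta^*)|\le\beta\|x\|_{U_k^{-1}}$ for all $x$ and $k$. By the choice of $x_k$,
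$$(x_k^*)^\top\theta^*\le(x_k^*)^\top\theta_k+\beta\|x_k^*\|_{U_k^{-1}}\le x_k^\top\theta_k+\beta w_k\le x_k^\top\theta^*+2\beta w_k.$$
Since $\zeta\le\Gamma$, it follows that $g_k\le2\Gamma+2\beta w_k$.

If $k\notin\mathcal C_K$, then $w_k<\Gamma$. Lemma 4.4 gives $g_k<2(\beta+1)\Gamma\le\Delta$, so $g_k=0$.

If $k\in\mathcal C_K$, then $\Gamma\le w_k$. Together with $g_k\le1$, this gives $g_k\le2(\beta+1)\min\{1,w_k\}$.

The gap condition implies $g_k\le g_k^2/\Delta$. By (1) and Lemma 4.5,
$$\mathrm{Regret}(K)\le\sum_{k\in\mathcal C_K}\frac{g_k^2}{\Delta}\le\frac{8(\beta+1)^2\,\Phi}{\Delta}\le\frac{24(\beta+1)^2d\,\iota_2}{\Delta}.$$
Finally, $\beta+1\le\sqrt d\,\iota_1$, and $24(\beta+1)\le32\beta$ because $\beta\ge3$. This proves the second inequality. ∎

## Appendix B. Proof of Technical Lemmas

### B.1 Proof of Lemma 4.4

Write $a=24+18R$ and $\ell=\log(1/\delta)$. Since $\iota_1\ge24\log72>100$, we have $\Gamma\le1/200$ and $\iota_2\ge\log600>1$.

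The number $e^{\iota_3-\ell}=1+\frac{16}9\iota_2e^{2\iota_2}$ lies between $e^{2\iota_2}$ and $(1+2\iota_2)e^{2\iota_2}\le e^{4\iota_2}$. Thus $2\iota_2+\ell\le\iota_3\le4\iota_2+\ell$, and
$$\frac{\beta+1}{\sqrt d}\le2+4\sqrt{\iota_2}+R\sqrt{8\iota_2+2\ell}\le(6+3R)\sqrt{\iota_2}+R\sqrt{2\ell}.\tag{2}$$
The definition of $\iota_1$ and the inequality $\log t\le t/2$ give
$$\iota_2=\log\frac{3aLB\sqrt d}{\Delta}+\log\frac{2\iota_1}{a}\le\frac{\iota_1}{a}+\frac{\iota_1}{a}=\frac{\iota_1}{12+9R}.\tag{3}$$
On the right of (2), the first term is at most $\iota_1/2$ by (3), and the second is at most $\iota_1/2$ by the definition of $\iota_1$. ∎

### B.2 Proof of Lemma 4.5

Let $\mu=9L^2/\Gamma^2=\lambda e^{2\iota_2}\ge\lambda$, and put $W_k=U_k+(\mu-\lambda)I$. For $k\in\mathcal C_K$, (1) gives
$$\|x_k\|_{W_k^{-1}}^2\le L^2/\mu=\Gamma^2/9\le\phi_k/3.$$
Apply the rank-one update formula, starting from $W_1=\mu I$:
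$$\Phi\le\log\det(W_{K+1}/\lambda)=2d\iota_2+\sum_{k\in\mathcal C_K}\log\bigl(1+\|x_k\|_{W_k^{-1}}^2\bigr)\le2d\iota_2+\frac\Phi3.$$
Hence $\Phi\le3d\iota_2$. ∎

### B.3 Proof of Lemma 4.6

All sums in this proof run over $i\in\mathcal C_{k-1}$. Let $s_k=\sum\varepsilon_ix_i$, and first suppose $R>0$.

Both $x_i$ and the decision to select round $i$ are $\mathcal F_i$-measurable. So for each $u\in\mathbb R^d$, the noise assumption makes
$$M_k(u)=\exp\Bigl(u^\top s_k/R-\tfrac12\sum(u^\top x_i)^2\Bigr)$$
a nonnegative supermartingale with $M_1(u)=1$. By Tonelli's theorem, the same holds for its average over $u\sim\mathcal N(0,\lambda^{-1}I)$. Completing the square shows that this average is
$$\Bigl(\frac{\lambda}{2\pi}\Bigr)^{d/2}\int e^{u^\top s_k/R-\|u\|_{U_k}^2/2}\,du=\det(U_k/\lambda)^{-1/2}\exp\Bigl(\frac{\|s_k\|_{U_k^{-1}}^2}{2R^2}\Bigr).$$
We have $\log\det(U_k/\lambda)\le\Phi\le3d\iota_2$. By Ville's inequality and Lemma 4.4, with probability at least $1-\delta$, for all $k\in[K]$,
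$$\|s_k\|_{U_k^{-1}}^2\le R^2\bigl(3d\iota_2+2\log(1/\delta)\bigr)\le2R^2d\iota_3.\tag{4}$$
If $R=0$, the noise vanishes almost surely and (4) is trivial.

Now let $v=\theta_k-\theta^*$. The definition of $\theta_k$ gives $U_kv=s_k+\sum\eta(x_i)x_i-\lambda\theta^*$. Take the inner product with $v$. Since $\|v\|_{U_k}^2=\sum(x_i^\top v)^2+\lambda\|v\|_2^2$, Cauchy–Schwarz yields
$$\|v\|_{U_k}^2\le\Bigl(\|s_k\|_{U_k^{-1}}+\sqrt{\textstyle\sum\eta(x_i)^2+\lambda\|\theta^*\|_2^2}\Bigr)\|v\|_{U_k}.$$
By (1), the quantity under the root is at most $2\Phi+1\le6d\iota_2+1$. With (4), we obtain
$$\|v\|_{U_k}\le R\sqrt{2d\iota_3}+\sqrt{6d\iota_2+1}\le\beta.\qquad∎$$

## Appendix C. Comparison with the Printed Bound

### C.1 Proof of Corollary 4.2

The second bound in Theorem 4.1 equals $F(\iota_2/2)$. Since $\Lambda_1\ge2\iota_2$, it is at most $\frac12F(\Lambda_1)$.

If $LB\le(3/\Gamma)^3$, then $\iota_2/2\le2\log(3/\Gamma)\le\Lambda_0$, so $F(\iota_2/2)\le F(\Lambda_0)$.

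If $\log(1/\delta)\le18\iota_2$, then (2) and (3) give
$$\beta+1\le(6+9R)\sqrt{d\iota_2}\le\iota_1\sqrt{d/\iota_2}.$$
Using $24(\beta+1)\le32\beta$ again, the first bound in Theorem 4.1 is at most $F(1/2)\le F(\Lambda_0)$.

The numerical ranges follow from $e^{\iota_2}\ge3/\Gamma\ge600$, together with $600^3>10^8$ and $600^{18}>10^{50}$. ∎

### C.2 Proof of Proposition 5.1

Let $e_1,e_2$ be the standard basis, and take $\theta^*=e_1$, $\eta=0$ and zero noise. Here $\lambda=1$, and Lemma 4.4 gives $\Gamma<1/\beta$.

For the first $\lceil\beta^2\rceil$ rounds, offer only $e_1$. Either all these rounds are selected, or the width of $e_1$ falls below $\Gamma$. In both cases its width ends below $1/\beta$. Its estimated reward is below $1$, so its index is below $2$.

Put $w=2/\beta\in[\Gamma,1]$. For $j=0,1,\dots,\lfloor\frac12\beta^2\log L\rfloor$, offer
$$\{e_1,\ t_je_2\},\qquad t_j=w(1+w^2)^{j/2}.$$
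These arms are admissible, because $t_j\le e^{jw^2/2}\le L$. Their rewards are $1$ and $0$, so the gap is $1$.

We claim that at step $j$ the design matrix is diagonal with second entry $(1+w^2)^j$. This holds for $j=0$. If it holds at step $j$, then $t_je_2$ has width $w$, estimated reward $0$ and index $2$. It is therefore played and selected. The second entry becomes $(1+w^2)^{j+1}$ and the index of $e_1$ is unchanged, which proves the claim.

Each of these steps has regret $1$, and there are at least $\frac12\beta^2\log L$ of them. ∎

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Ben Yahmed, A., Abeille, M., Janz, D. and Calauzènes, C. (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.
- Dani, V., Hayes, T. P. and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
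- de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.
- Flynn, H. (2025). Relative information gain and Gaussian process regression. arXiv:2510.04277.
- Gales, S., Sethuraman, S. and Jun, K.-S. (2022). Norm-agnostic linear bandits. arXiv:2205.01257.
- Kim, Y., Yang, I. and Jun, K.-S. (2022). Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. *NeurIPS*. arXiv:2111.03289.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.
- Zanette, A., Lazaric, A., Kochenderfer, M. and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
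- Zhang, W., Fan, Z., He, J. and Gu, Q. (2024). Achieving constant regret in linear Markov decision processes. *NeurIPS*. arXiv:2404.10745.
- Zhang, W., He, J., Fan, Z. and Gu, Q. (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*. arXiv:2303.09390.
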